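# Linear Convergence of the Sub-Gradient Projection Algorithm for the Multiple-Sets Split Feasibility Problem Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the simultaneous sub-gradient projection algorithm converges linearly, and at what rate. Fix any constant rational step size, and let the sub-gradients be limits of gradients. We prove that no algorithm decides whether the method converges linearly from every initial point. This already holds for boundedly linearly regular problems with a unique solution and one nonsmooth convex semialgebraic constraint, the dimension being part of the input. If the constraint is also linearly focusing, convergence is linear, but the gap between the worst-case rate and 1 cannot be computed within any constant factor. For the unrelaxed cyclic method, linear convergence is undecidable for linear inequalities together with one convex quartic inequality, and finite termination is undecidable for linear inequalities alone.

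**Keywords:** linear convergence; multiple-sets split feasibility problem; sub-gradient projection; bounded linear regularity; undecidability

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $C_i=\{c_i\le0\}\subseteq H_1$ and $Q_i=\{q_i\le0\}\subseteq H_2$ be defined by continuous convex functions. The multiple-sets split feasibility problem (MSSFP) [1,2] asks for a point of

$$S=\Big\{x\in C=\bigcap_{i=1}^tC_i:\ Ax\in Q=\bigcap_{i=1}^tQ_i\Big\}.$$

Byrne's CQ algorithm [3] uses exact projections. Yang [4] and Censor, Motova and Segal [5] replaced the sets by the half-spaces $C_{i,n}$ and $Q_{i,n}$ obtained by linearizing $c_i$ at $x_n$ and $q_i$ at $Ax_n$. Tian, Shi and Chen [6] studied the resulting simultaneous sub-gradient projection algorithm (SSPA):

$$x_{n+1}=x_n-\gamma_n\sum_{i=1}^t\alpha_i\big[(I-P_{C_{i,n}})x_n+A^*(I-P_{Q_{i,n}})Ax_n\big].\tag{1}$$

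Their linear convergence theorem assumes an interior point condition on the $Q_i$ and two inequalities. The first is bounded linear regularity: $\tau d_S(x)\le d_Q(Ax)$ on bounded parts of $C$. The second is linear focusing: $\beta d_{Q_i}(Ax_n)\le d_{Q_{i,n}}(Ax_n)$. Hypotheses of this kind go back to Bauschke and Borwein [7]; see [8,9] for the CQ algorithm.

These results give sufficient conditions and upper bounds on the rate. One would like a necessary and sufficient condition, and the true rate. Both aims have precedents for exact alternating projections. Linear regularity is necessary for uniform linear convergence [10], and the rate for two subspaces is determined by their angle [11].

We show that neither aim can be achieved effectively for the SSPA. Take $H_1=H_2=\mathbb R^d$, $A=I$ and $Q_1=\{q\le0\}=\{0\}$, and let every other set be $\mathbb R^d$. This problem is linearly regular with $\tau=1$. For $\gamma_n\equiv\gamma$, iteration (1) becomes Polyak's method [12] with relaxation $\lambda=\gamma\alpha_1$. Our results are as follows.

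- For each rational $\lambda\in(0,2)$, with $q$ semialgebraic and sub-gradients chosen as limits of gradients, linear convergence from all initial points is undecidable (Theorem 1). For one fixed $q$, so is linear convergence from a given rational point (Corollary 1).
- In the same setting, even under linear focusing, the gap between the worst-case rate and 1 cannot be approximated within any constant factor (Theorem 2).
- For the unrelaxed cyclic method of Censor and Lent [13], undecidability holds with convex polynomial constraints of degree at most four (Theorem 3).

Bounded linear regularity, error bounds and uniform focusing inequalities can be written as first-order sentences over the reals. They are therefore decidable for semialgebraic data [14]. By Theorem 1, no condition that can be effectively written in this form characterizes linear convergence of the SSPA.

The closest earlier work is that of Blondel, Bournez, Koiran and Tsitsiklis [15], who deduced from Hooper's theorem [16] that stability of saturated linear systems is undecidable. Lemma 3 adapts their approach and the tape coding of [17]. Lemma 4 is a rational, piecewise linear variant of the factorization of contractions into orthogonal projections [18]. Recent undecidability results concern the stability of polynomial vector fields [19,20] and of model predictive control [21]. In our setting every orbit converges monotonically in norm, and only the speed is in question. The main new step is to make the relaxed sub-gradient projections of a single convex function perform a prescribed cycle of exact projections, while controlling all other orbits.

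Section 2 contains the definitions and auxiliary lemmas. Section 3 states and proves the main results. Section 4 illustrates the key lemma.

## 2. Preliminaries

All spaces below are Euclidean, and $a_+=\max\{a,0\}$. A sequence *converges linearly* to $0$ with rate $\sigma\in[0,1)$ if $\|x_n\|\le b\sigma^n$ for some $b>0$ and all large $n$. We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for $n\ge1$.

**Definition 1.** A convex function $q:\mathbb R^d\to[0,\infty)$ is *admissible* if it vanishes exactly at $0$ and its graph is a finite Boolean combination of polynomial inequalities with rational coefficients. Such a description is the input in our decision problems. A *limiting gradient* of $q$ at $x$ is a limit of gradients $\nabla q(x^j)$ with $x^j\to x$.

Limiting gradients exist at every point and are sub-gradients. Suppose that $q$ is a finite maximum of convex functions, called pieces. Wherever $q$ is differentiable, every active piece is differentiable with the same gradient. Hence a limiting gradient of $q$ at $x$ is a limiting gradient of a piece active at $x$.

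**Lemma 1** ([12])**.** *Let $q$ be admissible and $0<\lambda<2$. Suppose that $x_{n+1}=x_n-\lambda q(x_n)\xi_n/\|\xi_n\|^2$ with $\xi_n\in\partial q(x_n)$, and that $x_{n+1}=0$ if $x_n=0$. Then $\|x_n\|$ decreases to $0$.*

**Proof.** Since $\langle\xi_n,x_n\rangle\ge q(x_n)$, we have

$$\|x_{n+1}\|^2\le\|x_n\|^2-\lambda(2-\lambda)q(x_n)^2/\|\xi_n\|^2.\tag{2}$$

The $\xi_n$ are bounded, so $q(x_n)\to0$, and hence $x_n\to0$. □

**Definition 2.** A *configuration* $\omega$ of a deterministic Turing machine consists of a state and an arbitrary two-sided infinite tape with a scanned cell. It is either halting or has a successor $\omega^+$. The machine is *mortal* if it halts from every configuration.

**Lemma 2** ([16])**.** *No algorithm decides whether a given Turing machine is mortal.*

The configurations that make at least $n$ moves form a decreasing sequence of compact sets. Thus a mortal machine halts within a number of moves independent of the configuration.

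A *network* is a finite composition of rational linear maps and coordinatewise positive parts. Since $a=a_+-(-a)_+$, networks can express maxima, minima and absolute values. They can also express the map $\operatorname{clip}(Y,a_+)$, which truncates each coordinate of $Y$ to $[-a_+,a_+]$.

**Lemma 3.** *From a Turing machine $M$ one can compute a network $F:\mathbb R^5\to\mathbb R^5$, satisfying $F(az)=|a|F(z)$ and $\|F(z)\|\le9\|z\|$, with the following properties.*

*(i) If $M$ is mortal, then $F^T\equiv0$ for some $T$.*

*(ii) Each configuration has a code $z(\omega)$ with $\sqrt2\le\|z(\omega)\|\le\sqrt5$. We have $F(z(\omega))=0$ if $\omega$ is halting, and $F(z(\omega))=z(\omega^+)$ otherwise. The code is rational if only finitely many cells are nonblank.*

**Proof.** Number the states and the symbols by elements of $\{0,\dots,k-1\}$. Put

$$B=2k+1,\qquad \pi_i(a)=(2i+1+a)/B,\qquad J_i=\pi_i((0,1)).$$

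Distinct intervals $J_i$ are at least $1/B$ apart.

Regard the tape as two infinite lists, the second starting at the scanned cell. Code a list $i_1i_2\cdots$ by $\sum_n(2i_n+1)B^{-n}$. This number lies in $J_{i_1}$, at distance at least $B^{-2}$ from its endpoints. Code state $j$ by $\pi_j(1/2)$. Let $z(\omega)=(1,1,Y_1,Y_2,Y_3)$, where $Y_1,Y_2,Y_3$ code the state and the two lists.

A move is determined by the triple $\iota=(j,i,i')$ consisting of the state and the two first symbols. It changes the state, deletes these symbols and prepends two words. On codes, deletion and prepending are the affine maps $\pi_i^{-1}$ and $\pi_i$. For each nonhalting triple, homogenization therefore gives a rational linear map $L_\iota$ of $Y=(h,Y_1,Y_2,Y_3)$ that preserves $h$. It maps the cone

$$\Gamma_\iota=\{Y:\ h>0,\ (Y_1,Y_2,Y_3)/h\in J_j\times J_i\times J_{i'}\}$$

into $\{0<Y_1,Y_2,Y_3<h\}$.

Let $\chi_\iota$ be $B^2$ times the minimum of the six linear forms $Y_1-(2j+1)h/B,\ (2j+2)h/B-Y_1,\dots$ that define this cone. Then $\chi_\iota>0$ exactly on $\Gamma_\iota$, and $\chi_\iota\le-h$ on the other cones. Also, $\chi_\iota\ge1$ at codes with triple $\iota$. Consequently,

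$$L(Y)=\sum_\iota\operatorname{clip}\big(L_\iota Y,(\chi_\iota(Y)+h)_+\big)$$

equals $L_\iota Y$ on $\Gamma_\iota$. Put $\chi=\max\{0,\max_\iota\chi_\iota\}$. To define $F(u,Y)=(u^+,Y^+)$, first replace every coordinate by its absolute value, and then set

$$u^+=\big(\min\{\chi(Y),\,2u-\|Y\|_\infty\}\big)_+,\qquad Y^+=\operatorname{clip}(L(Y),2u^+).$$

Homogeneity, the norm bound and (ii) follow directly.

For (i), write $(u^n,Y^n)=F^n(z)$. If $F^{n+2}(z)\ne0$, then $u^{n+2}>0$, so $\|Y^{n+1}\|_\infty<2u^{n+1}$. Thus $u^{n+1}>0$ and the last truncation was inactive. Hence $|Y^n|\in\Gamma_\iota$ for some $\iota$, and $Y^{n+1}=L_\iota|Y^n|$ has positive coordinates.

Decode any $a\in(0,1)$ recursively as a list $W(a)$. Put $W(a)=i\,W(\pi_i^{-1}a)$ if $a\in J_i$ for a symbol $i$, and let $W(a)$ be blank otherwise. This decoding turns each application of $L_\iota$ on $\Gamma_\iota$ into a move of $M$. So $F^n(z)\ne0$ yields a configuration that makes $n-1$ moves. For a mortal machine, this bounds $n$. □

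**Lemma 4.** *From $M$ and a rational $\rho\in(0,1)$ one can compute a rational $\kappa\in(0,1)$ and nonzero rational vectors $\varphi_1,\dots,\varphi_N\in\mathbb R^D$ as follows. Let $P_k$ be the projection onto $\{z:\langle\varphi_k,z\rangle\le0\}$, and let $\Phi=P_N\cdots P_1$. Then*

$$\Phi(z',z'')=(\kappa F(z'),0)\quad\text{for all }(z',z'')\in\mathbb R^5\times\mathbb R^{D-5},\qquad\|\Phi(z)\|\le\rho\|z\|.$$

**Proof.** The projection onto a rational subspace is a product of projections onto rational hyperplanes with orthogonal normals. Each of those is a product of two half-space projections. We may therefore use subspaces.

First project onto the input block $\mathbb R^5\times\{0\}$. A positive part is realized by projecting onto coordinate half-spaces.

For a linear layer $L$, choose a rational $a>0$ such that $I-a^2L^\top L$ is positive definite. This matrix equals $E^\top E$ for a rational rectangular matrix $E$. Indeed, it can be diagonalized by rational congruence, and every positive rational is a sum of rational squares. Introduce two new blocks of coordinates. Projection onto the subspace $\{(z,aLz,Ez)\}$ sends $(z,0,0)$ to $\frac12(z,aLz,Ez)$. Projection onto the middle block then leaves $\frac a2Lz$.

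Treat all layers in this way, and use a last identity layer to return to the input block. By homogeneity, the factors $a/2$ combine into one factor $\kappa$. We can make $\kappa\le\rho/9$. □

We regard codes as vectors of $\mathbb R^D$. If $\omega$ makes at least $j$ moves, then

$$\|\Phi^j(z(\omega))\|\ge\tfrac12\kappa^j\|z(\omega)\|.\tag{3}$$

The next lemma obtains an exact projection from a relaxed step. For $0<\lambda<1$, put $\mu=1-\lambda$ and

$$\psi(s,r)=\max_{0\le m\le1}\frac{s+mr}{(1+m^2)^{\lambda/2}}.$$

This function is convex, positively homogeneous, $\sqrt2$-Lipschitz and nondecreasing in $s$. For $s\ge0$, it satisfies $s\le\psi(s,r)\le s+|r|$.

**Lemma 5.** *If $s>0$ and $|r|\le\lambda s/4$, then $\psi$ is differentiable at $(s,r)$. The point $(s^+,r^+)=(s,r)-\lambda\psi\nabla\psi/\|\nabla\psi\|^2$ satisfies*

$$r^+=\min\{r,0\},\qquad \mu s\le s^+\le\mu s\exp\Big(\frac{4r^2}{\lambda\mu s^2}\Big).$$

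**Proof.** The derivative of the quotient with respect to $m$ has the sign of

$$r(1+m^2)-\lambda m(s+mr)=r-\lambda sm+\mu rm^2.\tag{4}$$

If $r\le0$, the unique maximizer is $m=0$. If $r>0$, expression (4) decreases strictly on $[0,1]$ from a positive to a negative value, and its zero is the unique maximizer. In both cases $\psi$ is differentiable, and

$$(s^+,r^+)=(s,r)-\lambda\frac{s+mr}{1+m^2}(1,m).$$

The case $r\le0$ follows. For $r>0$, the vanishing of (4) gives $r^+=0$ and $r\le\lambda sm\le2r$. Finally,

$$s^+-\mu s=\frac{\lambda m(ms-r)}{1+m^2}\in\Big[0,\frac{4r^2}{\lambda s}\Big].\qquad\square$$

## 3. Main Results

We study the special case of (1) described in the Introduction.

> **Algorithm 1.** Let $q$ be admissible and $0<\lambda<2$. Given $x_n\ne0$, choose any limiting gradient $\xi_n$ of $q$ at $x_n$ and set
> $$x_{n+1}=x_n-\lambda\frac{q(x_n)}{\|\xi_n\|^2}\xi_n.$$
> If $x_n=0$, set $x_{n+1}=0$.

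Every sequence obtained in this way is called an *orbit*.

**Theorem 1.** *Fix a rational $\lambda\in(0,2)$. From a Turing machine $M$ one can compute a dimension $d$ and an admissible function $q$ on $\mathbb R^d$ such that:*

*(i) If $M$ is mortal, all orbits converge linearly with a common rate $\sigma<1$. Moreover, $\|x_n\|\le b\sigma^n$ with a common $b$ whenever $\|x_0\|\le1$.*

*(ii) Otherwise, there is an initial point from which every orbit satisfies $\|x_n\|\asymp n^{-1/2}$.*

*Hence it is undecidable whether all orbits of Algorithm 1 converge linearly.*

Call $q$ *linearly focusing* if there is $\beta>0$ such that $q(x)/\|\xi\|\ge\beta\|x\|$ for all $x\ne0$ and $\xi\in\partial q(x)$. By (2), the worst-case rate

$$\sigma^*(q)=\sup_{\text{orbits}}\ \limsup_{n\to\infty}\|x_n\|^{1/n}$$

is then less than 1.

**Theorem 2.** *Fix a rational $\lambda\in(0,2)$ and an integer $\Lambda\ge1$. There is no algorithm that, given any admissible linearly focusing function $q$ in any dimension, returns a rational $\varrho$ with $\varrho\le1-\sigma^*(q)\le\Lambda\varrho$.*

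It suffices to treat $0<\lambda<1$. Indeed, for $1\le\lambda<2$, Algorithm 1 for $q^{2\lambda}$ with relaxation $\lambda$ coincides with Algorithm 1 for $q$ with relaxation $1/2$. Taking this power preserves admissibility and linear focusing.

Both theorems use the following construction. Apply Lemma 4 with $\rho=\mu/2$, and put

$$\nu=\mu^{1/N},\qquad w=(1,\nu,\dots,\nu^{N-1}),\qquad\theta=\frac{\lambda}{100N}.$$

Choose an integer $R\ge2$ with $\mu^{R-2}\le\theta$, and put

$$K=1+\frac4{\lambda\mu^2\theta},\qquad\eta=\frac{\kappa^R\mu}{4KN},\qquad\delta=\lambda\eta\,\nu^{NR-1/2}.$$

These choices give

$$\nu\le e^{-100\theta},\qquad e^{-43\theta}+1/K<1,\qquad N\eta\le\theta,\qquad\delta\le\lambda\theta.\tag{5}$$

Let $g(y)=\varepsilon|y|^p$, where $p\in\{1,2\}$ and $\varepsilon\in(0,\theta]$ is rational. For $x=(s,z,y)\in\mathbb R^N\times\mathbb R^D\times\mathbb R$, define $q(x)$ as the maximum of the following pieces:

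$$\begin{array}{ll}
\text{shrink:}&K\|z\|,\\
\text{timer }k:&\psi\big(|s_k|,\langle\varphi_k,z\rangle/\|\varphi_k\|\big),\quad k=1,\dots,N,\\
\text{descent:}&\delta g(y),\\
\text{reload:}&\delta\big(g(y)+\|z\|-\eta\langle w,s\rangle\big).
\end{array}$$

All pieces are convex and vanish at $0$, and

$$q(x)\ge\max\{\|s\|_\infty,\ K\|z\|,\ \delta g(y)\}.\tag{6}$$

All constants are algebraic and all exponents are rational. So $q$ is admissible, and quantifier elimination [14] computes its description.

We name each step after a piece that supplies its limiting gradient. Shrink and timer steps are *inner*; descent and reload steps are *outer*. Write $v=(s,z)$.

The idea is that the timers $s_k$ run the machine in the register $z$. While the computation continues, reloads restore the timers and barely change $y$. Only descent steps reduce $y$ quickly.

**Lemma 6.** *Let $x\ne0$. Coordinates not mentioned below are unchanged.*

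*(i) A shrink step replaces $z$ by $\mu z$. A descent step replaces $y$ by $(1-\lambda/p)y$.*

*(ii) A step of timer $k$ requires $\|z\|\le|s_k|/(K-1)$. It replaces $z$ by $P_kz$ and multiplies $s_k$ by a factor between $\mu$ and $\mu\exp(4\|z\|^2/(\lambda\mu s_k^2))$.*

*(iii) An inner step requires $\delta g(y)\le K\|v\|$. It multiplies $\|v\|$ by at most*

$$\sigma_0=\Big(1-\frac{\lambda}{(N+1)K^2}\Big)^{1/2}.$$

**Proof.** Part (i) is immediate. If timer $k$ is active, then $K\|z\|\le q(x)\le|s_k|+\|z\|$. Since $q(x)>0$, this gives $s_k\ne0$, and Lemma 5 proves (ii).

The inner pieces depend only on $v$ and are $K$-Lipschitz. By (6), $q(x)\ge\|v\|/\sqrt{N+1}$. Now (iii) follows from (2) and (6). □

**Lemma 7.** *Suppose that a reload is made at $x\ne0$ with $|y|\le1$. Let $\delta\zeta$ be the $z$-component of the chosen limiting gradient, so that $\|\zeta\|=1$ and $z=\|z\|\zeta$.*

*(i) We have $y\ne0$, and the new point satisfies*

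$$\tfrac\lambda2\varepsilon^2|y|^{2p-2}\le1-\frac{y^+}y\le4\varepsilon^2|y|^{2p-2},\qquad\|v^+\|\le3g(y^+).$$

*The remaining assertions concern the orbit up to the next reload, or forever if there is none.*

*(ii) All timers stay positive, and timer steps occur in the cyclic order $1,\dots,N,1,\dots$.*

*(iii) A next outer step occurs, and at that moment $z$ is a positive multiple of $\Phi^R(\zeta)$. If $p=1$, then at an outer step preceded by $l$ descent steps, $z$ is a positive multiple of $\Phi^{R+l}(\zeta)$.*

*(iv) If $\zeta$ is a multiple of the code of a configuration that makes at least $R$ moves, then the next outer step is a reload.*

**Proof.** We write $a=be^{\pm c}$ for $e^{-c}\le a/b\le e^c$.

(i) Put $G=q(x)/\delta>0$. By (6), $\|s\|_\infty\le\delta G$ and $\|z\|\le\delta G/K$. Since the reload piece is active, it follows that $|G-g(y)|\le\theta G$. In particular, $y\ne0$. The step is

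$$s^+=s+\tau\eta w,\qquad z^+=-(\tau-\|z\|)\zeta,\qquad y^+=y-\tau g'(y),$$

where

$$\tau=\frac{\lambda G}{1+\eta^2\|w\|^2+g'(y)^2}\in[(1-\theta)\lambda G,\ \lambda G].$$

Thus $\lambda g(y)/2\le\tau\le2g(y)$. The identity $1-y^+/y=p\tau g(y)/y^2$ gives the first estimate.

Put $a=\lambda\eta G$ and $g_1=g(y^+)$. The old timers satisfy

$$|s_k|\le a\nu^{NR-1/2}\le a\mu^{R-1}\le\theta a\nu^{k-1}.$$

Also, $(1-\theta)g(y)\le g_1\le g(y)$. Therefore

$$s_k^+=a\nu^{k-1}e^{\pm3\theta},\qquad g_1=Ge^{\pm3\theta},\qquad\lambda G/2\le\|z^+\|\le G.\tag{7}$$

In particular, $\|v^+\|\le2G\le3g_1$.

(ii) We prove by induction on $j$ that the first $j$ timer steps are in cyclic order, and that after them

$$s_{1+(i\bmod N)}=a\nu^ie^{\pm4\theta}\qquad(j\le i<j+N).\tag{8}$$

For $j=0$, this follows from (7). Assume it for $j$, and let $s_*$ be the timer with $i=j$. Every other timer is at most $\nu e^{8\theta}s_*\le e^{-92\theta}s_*$. By (5) and (6), its piece is at most

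$$e^{-92\theta}s_*+\|z\|\le(e^{-92\theta}+1/K)\,q<q.$$

So the next timer step, if there is one, uses $s_*$.

It remains to bound the accumulated error. Group the timer steps into rounds of $N$, numbered from $0$. At the first timer step, $\|z\|\le s_1^+/(K-1)$. No step considered here increases $\|z\|$, and each complete round multiplies it by at most $\mu/2$. The timer $k$ used in round $r$ has value at least $\mu^rs_k^+\ge\mu^{r+1}s_1^+$, by (5) and (7). Hence, at that step,

$$\frac{\|z\|}{s_k}\le\frac{2^{-r}}{\mu(K-1)}=2^{-r}\frac{\lambda\mu\theta}4.$$

For each timer, the exponents in Lemma 6(ii) thus sum to less than $\theta$. Together with (7), this proves (8) for $j+1$.

(iii) Since $g_1>0$, Lemma 6(iii) shows that an outer step must occur. Until then, the current value $g$ of $g(y)$ satisfies

$$\delta g=a\nu^{J-1/2}e^{\pm3\theta}\tag{9}$$

with $J=NR$. If $p=1$, each descent step multiplies $g$ by exactly $\mu=\nu^N$. In that case (9) holds after $l$ descent steps with $J=N(R+l)$.

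Let $j$ be the current number of timer steps. If $j<J$, then (8) and (9) give $\delta g\le e^{-43\theta}s_*$. Both outer pieces are then at most

$$\delta g+\|z\|\le(e^{-43\theta}+1/K)\,q<q.$$

If $j=J$, then $s_*\le e^{-43\theta}\delta g$, and the same bound excludes all timer pieces.

Thus $j$ never exceeds $J$, and the outer steps in question occur only when $j=J$. The claim follows because the $P_k$ are positively homogeneous, shrink steps only rescale $z$, and $\Phi(-\zeta)=\Phi(\zeta)$.

(iv) Consider the steps before the next outer step. Immediately after a shrink step, $\|z\|\ge\mu\delta g_1/K$. By (7), this bound also holds immediately after the reload. After the last of these moments, only a final segment of the $NR$ projections acts on $z$.

Projections do not increase norms. By (3), that segment therefore multiplies $\|z\|$ by at least $\kappa^R/2$. At the outer step all timers are at most $\delta g_1$, so

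$$\|z\|\ge\frac{\kappa^R\mu\delta g_1}{2K}=2\eta N\delta g_1>\eta\langle w,s\rangle.$$

Hence the reload piece strictly exceeds the descent piece. □

After a descent step we also have

$$\|v\|\le\sqrt{N+1}\,\delta g(y)\le\mu g(y)\le g(y^+).$$

Choose $n_0$ with $3\sigma_0^{n_0}<\delta/K$. Lemmas 6(iii) and 7(i) yield the following property of orbits in the closed unit ball.

> **(P)** After the first outer step, $\|v\|\le3g(y)$, and hence $\|x\|\le2|y|$. From that step on, any $n_0+1$ consecutive steps include an outer step.

Both $n_0$ and $\sigma_0$ are computable from $M$ and independent of $\varepsilon$. Moreover, at every reload after the first, the timers are positive and the reload piece is at least the descent piece. Therefore

$$\|z\|\ge\eta\langle w,s\rangle>0,\qquad\zeta=z/\|z\|.\tag{10}$$

**Proof of Theorem 1.** Take $p=2$ and $\varepsilon=\theta$.

(i) Let $\Phi^T\equiv0$ and $0<\|x_0\|\le1$. Suppose that $T+1$ successive outer steps are reloads, with unit vectors $\zeta_0,\dots,\zeta_T$. By Lemma 7(iii) and (10), each $\zeta_{i+1}$ is a positive multiple of $\Phi^R(\zeta_i)$. Then $\Phi^{RT}(\zeta_0)\ne0$, a contradiction. So any $T+1$ successive outer steps include a descent step.

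Let $n_1\le\infty$ be the index of the first outer step. For $n<n_1$, Lemma 6(iii) gives

$$\|v_n\|\le\sigma_0^n,\qquad\delta\varepsilon y_0^2\le K\sigma_0^n.$$

As $\|x_n\|$ is nonincreasing, we obtain $\|x_n\|\le b_0\sigma_0^{n/2}$ for $n\le n_1$, with $b_0$ independent of the orbit.

For $n>n_1$, put $\ell=(T+1)(n_0+1)$. No step increases $|y|$, so (P) gives

$$\|x_n\|\le2|y_n|\le2b_0\,\sigma_0^{n_1/2}(1-\lambda/2)^{\lfloor(n-n_1)/\ell\rfloor}.$$

This proves the uniform bound with $\sigma=\max\{\sigma_0^{1/2},(1-\lambda/2)^{1/\ell}\}$. By Lemma 1, every other orbit enters the unit ball.

(ii) Let $\omega$ never halt. Fix a rational $c>0$ with $3Kc<\delta g(1/2)$, and take

$$x_0=(0,\ c\,z(\omega),\ 1/2).\tag{11}$$

Only the reload piece is active at $x_0$. By Lemma 7(iii), (iv) and induction, every outer step is a reload.

By Lemma 7(i), each reload increases $y^{-2}$ by an amount between two positive constants. By (P), the number of reloads among the first $n$ steps lies between $n/(n_0+1)$ and $n$. Thus $\|x_n\|\asymp|y_n|\asymp n^{-1/2}$.

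The last assertion follows from Lemma 2. □

**Proof of Theorem 2.** Take $p=1$. Then $q$ is Lipschitz, positively homogeneous and positive away from $0$. So it is linearly focusing.

Suppose that $\Phi^T\equiv0$, and consider an orbit once it is in the unit ball. By Lemma 7(iii) and (10), the unit vectors at successive reloads are related by a positive power of $\Phi$, even if descent steps intervene. Hence there are at most $T$ reloads.

If an outer step occurs, then (P) shows that eventually any $n_0+1$ consecutive steps multiply $|y|$ by at most $\mu$. If none occurs, Lemma 6(iii) gives $y=0$ and $\|x_n\|\le\sigma_0^n$. Therefore

$$\sigma^*(q)\le\max\{\sigma_0,\mu^{1/(n_0+1)}\}\le1-\Delta$$

for a rational $\Delta>0$. This number can be computed from $M$ without knowing $T$ or $\varepsilon$.

If $M$ is not mortal, the orbits from (11) again have no descent steps. Lemma 7(i) gives $|y_n|\ge\frac12(1-4\varepsilon^2)^n$, so $1-\sigma^*(q)\le4\varepsilon^2$.

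Choose $\varepsilon$ with $4\Lambda\varepsilon^2<\Delta$. A number $\varrho$ as in the statement would exceed $4\varepsilon^2$ exactly when $M$ is mortal. This contradicts Lemma 2. □

**Corollary 1.** *For each rational $\lambda\in(0,2)$ there is one admissible function $q$ for which no algorithm decides, given a rational $x_0$, whether the orbits from $x_0$ converge linearly.*

**Proof.** Use the function of Theorem 1 for a universal machine. For a configuration $\omega$ with finitely many nonblank cells, the point (11) is rational and computable. If $\omega$ never halts, then $\|x_n\|\asymp n^{-1/2}$.

Otherwise, Lemma 7(iv) leads to a reload at which fewer than $R$ moves remain. At the next outer step $z=0$. Inner and descent steps preserve this, and (10) excludes further reloads. Property (P) now gives linear convergence. A decision procedure would thus solve the halting problem. □

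For the cyclic method [13], polynomial data suffice. One *sweep* applies, in order, the unrelaxed sub-gradient projection of each constraint. Here $x_n$ denotes the point after $n$ sweeps.

**Theorem 3.** *Take the vectors of Lemma 4 with $\rho=1/2$, and consider the system*

$$\langle\varphi_k,z\rangle\le0\quad(k=1,\dots,N),\qquad\|z\|^2+y^4\le0.$$

*(i) If $M$ is mortal, there is $T$ such that $\|x_n\|\le(3/4)^{n-T}\|x_0\|$ for all $x_0$ and $n$. Otherwise, some initial point gives $\|x_n\|\asymp n^{-1/2}$.*

*(ii) For the linear inequalities alone, the method reaches a solution in finitely many steps from every initial point if and only if $M$ is mortal.*

*Hence linear convergence in (i) and finite termination in (ii) are undecidable.*

**Proof.** For the linear inequalities, a sweep is $\Phi$. Since $\|\Phi(z)\|\le\|z\|/2$, their only solution is $0$. So (ii) follows from Lemmas 3 and 4.

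At a nonzero point, the quartic step is

$$z^+=(1-2\tau)z,\qquad y^+=(1-4\tau y^2)y,\qquad\tau=\frac{\|z\|^2+y^4}{4\|z\|^2+16y^6}.$$

Thus $z_n$ is a scalar multiple of $\Phi^n(z_0)$. If $\Phi^T\equiv0$, then $z_T=0$, and every later sweep multiplies $y$ by $3/4$. No step increases the norm, so the stated bound follows.

Now let $\omega$ never halt. Fix a small $y_0>0$, and start from $z_0=c\,z(\omega)$ with a parameter $c>0$. Let $u_n=\|z\|/y^2$ just before the $n$th quartic step. Then

$$u_{n+1}=k_n\frac{u_n|1-2\tau|}{(1-4\tau y^2)^2},\qquad\tau=\frac{u_n^2+1}{4u_n^2+16y^2},$$

where $k_n\in[\kappa/2,2\kappa]$ does not depend on $c$.

Put $U=[\kappa/8,1]$. As $y\to0$, the fraction multiplying $k_n$ tends to $(1-u_n^2)/(2u_n)$, uniformly for $u_n\in U$. We may therefore choose $y_0$ so that, whenever $0<y\le y_0$:

- $u_n=\kappa/8$ implies $u_{n+1}>1$;
- $u_n=1$ implies $u_{n+1}<\kappa/8$;
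- for $u_n\in U$, the number $\tau$ lies between two positive constants and $4\tau y^2\le1/2$.

The function $u_1$ is a positive multiple of $c$. By continuity and induction, there are nested compact intervals $I_n$ of parameters with $u_n(I_n)=U$. For $c\in\bigcap_nI_n$, each sweep increases $y^{-2}$ by an amount between two positive constants, and $\|z_n\|=O(y_n^2)$. Hence $\|x_n\|\asymp n^{-1/2}$. □

**Remark 1.** Degree four is the least possible for the uniform property in Theorem 3(i), namely $\|x_n\|\le b\sigma^n\|x_0\|$ on the unit ball. Consider $m$ rational convex polynomial constraints of degree at most three, with sets $C_k$ and solution set $\{0\}$. Each is at most quadratic, and either has a strictly feasible point or is a positive semidefinite form. In both cases its step length on the ball lies between $\beta d_{C_k}(x)$ and $d_{C_k}(x)$ for some $\beta>0$.

Put $r=\max_kd_{C_k}$. The uniform property is then equivalent to the existence of $b'$ with $\|x\|\le b'r(x)$ on the ball, which is decidable by [14]. Indeed, a sweep from $x$ of path length $\ell$ satisfies $r(x)\le(1+1/\beta)\ell$ and lowers $\|x\|^2$ by at least $\ell^2/m$. Conversely, each step at most doubles $r$. So if $j$ steps always halve the norm, then $\|x\|/2\le2^jr(x)$.

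## 4. Numerical Example

The theorems concern exact arithmetic and infinite orbits, so we illustrate only Lemma 5, by a hand calculation. Let $\lambda=1/2$ and $(s,r)=(201,10)$. Expression (4) vanishes at $m=1/10$, and the step is

$$(201,10)-\frac12\cdot\frac{202}{1.01}\Big(1,\frac1{10}\Big)=(101,0).$$

From $(201,-10)$, the maximizer is $m=0$ and the step leads to $(100.5,-10)$. In both cases the timer is roughly halved, while $r$ is projected exactly onto $\{r\le0\}$. A relaxed projection onto that half-line would only have moved $r=10$ to $r=5$.

## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Censor, Y.; Elfving, T.; Kopf, N.; Bortfeld, T. The multiple-sets split feasibility problem and its applications for inverse problems. *Inverse Probl.* **2005**, *21*, 2071–2084.
3. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
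4. Yang, Q. The relaxed CQ algorithm solving the split feasibility problem. *Inverse Probl.* **2004**, *20*, 1261–1266.
5. Censor, Y.; Motova, A.; Segal, A. Perturbed projections and subgradient projections for the multiple-sets split feasibility problem. *J. Math. Anal. Appl.* **2007**, *327*, 1244–1256.
6. Tian, T.; Shi, L.; Chen, R. Linear convergence of an iterative algorithm for solving the multiple-sets split feasibility problem. *Mathematics* **2019**, *7*, 644.
7. Bauschke, H.H.; Borwein, J.M. On projection algorithms for solving convex feasibility problems. *SIAM Rev.* **1996**, *38*, 367–426.
8. Wang, J.; Hu, Y.; Li, C.; Yao, J.-C. Linear convergence of CQ algorithms and applications in gene regulatory network inference. *Inverse Probl.* **2017**, *33*, 055017.
9. Cegielski, A.; Reich, S.; Zalas, R. Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. arXiv:1812.07450.
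10. Luke, D.R.; Teboulle, M.; Thao, N.H. Necessary conditions for linear convergence of iterated expansive, set-valued mappings with application to alternating projections. arXiv:1704.08926.
11. Kayalar, S.; Weinert, H.L. Error bounds for the method of alternating projections. *Math. Control Signals Syst.* **1988**, *1*, 43–59.
12. Polyak, B.T. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* **1969**, *9*, 14–29.
13. Censor, Y.; Lent, A. Cyclic subgradient projections. *Math. Program.* **1982**, *24*, 233–235.
14. Tarski, A. *A Decision Method for Elementary Algebra and Geometry*; University of California Press: Berkeley, CA, USA, 1951.
15. Blondel, V.D.; Bournez, O.; Koiran, P.; Tsitsiklis, J.N. The stability of saturated linear dynamical systems is undecidable. *J. Comput. Syst. Sci.* **2001**, *62*, 442–462.
16. Hooper, P.K. The undecidability of the Turing machine immortality problem. *J. Symb. Log.* **1966**, *31*, 219–234.
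17. Siegelmann, H.T.; Sontag, E.D. On the computational power of neural nets. *J. Comput. Syst. Sci.* **1995**, *50*, 132–150.
18. Oikhberg, T. Products of orthogonal projections. *Proc. Am. Math. Soc.* **1999**, *127*, 3659–3669.
19. Korda, M. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.
20. Shevchenko, I.O.; Liu, J.; Liu, X. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434.
21. Löfberg, J. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930.
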